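# A Stability Threshold at α = 3 for Fair Power Control in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Utility-based power control provides soft QoS support by raising a fairness parameter α. This paper asks how far α can be raised before the optimal powers cease to depend stably on the channel and on α itself. For K users with linear interference, noise and individual power constraints, the answer is α = 3. If 1 ≤ α ≤ 3, changing every gain by at most δ dB changes each optimal power by at most 6Kδ dB, on every channel. For every α > 3, the worst-case factor is exponential in K. Beyond the threshold, throughput and fairness can reverse direction exponentially often as α grows. For any fixed ᾱ > 3, it is NP-hard to decide whether some α ∈ [2, ᾱ] meets all SIR targets. The negative results are worst-case statements and use networks with a wide dynamic range.**

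## I. Introduction

The purpose of soft QoS support is to approach given signal-to-interference ratio (SIR) targets without imposing them as constraints. Stańczak, Feistel, Boche and Wiczanowski [1] achieve this by minimizing an aggregate α-fair cost [2] of the normalized SIRs. As α tends to infinity, the solution approaches a max-min SIR-balanced power vector. They suggest increasing α gradually. They also state without proof that, for an irreducible gain matrix, both the total throughput and the ratio of the largest to the smallest normalized SIR then decrease [1, Section IV-A].

The difficulty with large α noted in [1] is slow convergence of gradient methods. Here we ask about the solution itself: *how strongly can the optimal powers react to a small change of the channel, or of α?* The problem is convex for every α ≥ 1, so there is no evident reason for a qualitative change at a finite α. Nevertheless, one occurs.

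(a) In the whole utility class of [1], the worst-case sensitivity to the channel is at most 6K if the relative risk aversion never exceeds 3. Otherwise it is at least exponential in K (Proposition 1).

(b) On [2, 3], the solution moves with α at a speed polynomial in K and in the dynamic range in dB (Proposition 2). Near any α > 3, there are networks whose throughput and SIR ratio make exponentially many large oscillations (Proposition 3). This disproves both monotonicity statements of [1].

(c) If α may be chosen from [2, ᾱ] with ᾱ > 3, deciding whether some choice meets all targets is NP-hard, even when the targets are feasible (Proposition 4).

Section II introduces the model and reviews earlier work. Section III deals with the dependence on the channel, and Section IV with the dependence on α.

## II. System Model, Assumptions and Definitions

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of users. We write $\mathbf s=\log\mathbf p$ for the logarithmic power vector and $\|\cdot\|$ for the maximum norm. Noise is treated as a transmitter with index 0 and power $p_0=1$.

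(A.1) $\mathrm{SIR}_k=p_k/I_k$ with $I_k=\sum_{l=0}^K v_{k,l}p_l$, where $v_{k,l}\ge0$, $v_{k,k}=0$ and $v_{k,0}>0$. The powers satisfy $p_k\le P_k$.

(A.2) The cost $\psi:\mathbb R_{++}\to\mathbb R$ is twice continuously differentiable and strictly decreasing, $\psi(0+)=\infty$, and $\psi(e^x)$ is convex.

These are the conditions on $\psi$ used in [1]. They imply $\psi'<0$, and that the *relative risk aversion* $\rho(x):=-x\psi''(x)/\psi'(x)$ is at least 1. The α-fair costs $\psi_1=-\log$ and $\psi_\alpha(x)=x^{1-\alpha}/(\alpha-1)$, $\alpha>1$, have $\rho\equiv\alpha$.

Given weights $w_k>0$ and targets $\gamma_k>0$, the problem is

$$\min_{\mathbf s\le\log\mathbf P}F(\mathbf s),\qquad F(\mathbf s):=\sum_{k\in\mathcal K}w_k\,\psi(\mathrm{SIR}_k/\gamma_k).\tag{1}$$

For $\psi=\psi_\alpha$, this is [1, Eq. (23)], and we denote its solution by $\bar{\mathbf s}(\alpha)$. It depends on the weights and targets only through the *effective weights* $w_k\gamma_k^{\alpha-1}$.

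*Observation 1:* Problem (1) is convex and has a unique solution. The solution is continuous in the nonzero gains and, for $\psi_\alpha$, in $\alpha>1$.

*Proof:* Since $\mathrm{SIR}_k\le P_k/v_{k,0}$, each term of $F$ is bounded below, and $F\to\infty$ if some $s_k\to-\infty$. This holds locally uniformly in the parameters. The function $\log I_k(e^{\mathbf s})$ is convex. As $v_{k,0}>0$, it is strictly convex on every segment along which some $s_l$ with $v_{k,l}>0$ varies. Hence two minimizers agree for all users that cause interference, and all other users transmit at full power. Continuity follows from uniqueness and compactness. ■

With $x_k=\mathrm{SIR}_k/\gamma_k$, define

$$\lambda_k:=-w_kx_k\psi'(x_k),\qquad f_{k,l}:=\lambda_kv_{k,l}p_l/I_k .$$

We regard $f_{k,l}$ as a flow from user $k$ to its interferer $l$, so that $\lambda_k=\sum_lf_{k,l}$ is the outflow of $k$. Since $\partial F/\partial s_l=\sum_kf_{k,l}-\lambda_l$, a power vector is optimal iff

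$$\sum\nolimits_kf_{k,l}\le\lambda_l\ \text{ for all } l\in\mathcal K,\ \text{ with equality if } p_l<P_l.\tag{2}$$

*Definition 1:* The *sensitivity* $\Lambda_K(\psi)$ is the smallest constant with the following property. In any $K$-user network, multiplying each $v_{k,l}$, $0\le l\le K$, by a factor in $[e^{-\delta},e^{\delta}]$ moves the solution of (1) by at most $\Lambda_K(\psi)\delta$ in the norm $\|\cdot\|$.

Under such a change, each $\log\mathrm{SIR}_k$ moves by at most $(2\Lambda_K+1)\delta$. Errors in the direct gains or the targets are included, as they amount to scaling the rows of $(v_{k,l})$.

### A. Earlier work

Relative risk aversion was used in power control by Huang, Berry and Honig [3], whose convergence analysis of interference pricing rests on supermodularity for $1\le\rho\le2$. The variables $u_k$ below are relative changes of their prices, with reversed sign. Rebeschini and Tatikonda [4] express the sensitivity of convex network flows through Green's functions and bound it in terms of spectral properties of the instance. We are not aware of an earlier bound for (1) that is uniform over all channels, or of a threshold for its sensitivity.

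For wired networks, Tang, Wang and Low [5] showed that throughput can increase with α. Afek, Mansour and Ostfeld [6] showed that max-min fair rates can be exponentially sensitive to the addition of a session.

Exponentially long solution paths are known for the Lasso [7], and Disser and Skutella [8] hide an NP-hard search along the path of the simplex method. Section IV uses this general idea, together with the classical iterated folding of an interval (see, e.g., [9]). The new step is to realize the folding inside the optimality conditions of (1).

## III. Dependence on the Channel

### A. Linearization

A *configuration* consists of flows $f_{k,l}\ge0$ with $f_{k,k}=0$ and $f_{k,0}>0$, numbers $\rho_k\ge1$, and a partition of $\mathcal K$ into *free* users $\mathcal F$ and *saturated* users $\mathcal S$. With $\lambda_k:=\sum_lf_{k,l}$, we require $\sum_kf_{k,l}=\lambda_l$ for $l\in\mathcal F$. Given numbers $|c_{k,l}|\le1$, put $y_0=b_0=0$ and consider the linear system

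$$\lambda_ka_k=\sum\nolimits_{l}f_{k,l}(y_l+c_{k,l}),\qquad k\in\mathcal K,\tag{3a}$$

$$\lambda_lb_l=\sum\nolimits_kf_{k,l}(u_k-c_{k,l}),\qquad l\in\mathcal F,\tag{3b}$$

$$y_k=(1-\tfrac1{\rho_k})a_k+\tfrac1{\rho_k}b_k,\quad u_k=a_k+b_k-y_k,\qquad k\in\mathcal F,\tag{3c}$$

$$y_k=b_k=0,\quad u_k=(2-\rho_k)a_k,\qquad k\in\mathcal S.\tag{3d}$$

*Lemma 1:* System (3) has a unique solution, and the following hold.

(i) $\Lambda_K(\psi)\le\sup\|\mathbf y\|$, taken over all $\mathbf c$ and all configurations with each $\rho_k$ in the range of $\rho$.

(ii) If all $\rho_k$ equal $\rho(x_0)$ for some $x_0$, and $\sum_kf_{k,l}<\lambda_l$ on $\mathcal S$, then $\Lambda_K(\psi)\ge\|\mathbf y\|$.

*Proof:* Equations (3c) and (3d) give $u_k=(\rho_k-1)y_k-(\rho_k-2)a_k$ for all $k$, and $b_k=\rho_ky_k-(\rho_k-1)a_k$ on $\mathcal F$. Substituting these and (3a) into (3b) leaves a system for $\mathbf y_{\mathcal F}$ with a symmetric matrix $\mathbf H$. For $\mathbf h$ vanishing outside $\mathcal F$ and $\bar h_k=\sum_lf_{k,l}h_l/\lambda_k$, flow conservation yields

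$$\mathbf h^T\mathbf H\mathbf h=\sum_k\Big[\sum_lf_{k,l}(h_l-\bar h_k)^2+(\rho_k-1)\lambda_k(h_k-\bar h_k)^2\Big].\tag{4}$$

If this is zero, then $\bar h_k=0$ because $f_{k,0}>0$. Hence $\mathbf h=0$, as every free user has positive inflow. So $\mathbf H$ is positive definite.

Now let the gains be $v_{k,l}e^{tc_{k,l}}$. Keep the powers fixed on $\mathcal S$ and impose equality in (2) on $\mathcal F$. Let $y_k$, $a_k$, $u_k$ and (on $\mathcal F$) $b_k$ be the $t$-derivatives of $s_k$, $\log I_k$, $\log(I_k/\lambda_k)$ and $\log(p_k/\lambda_k)$. The derivative of $\log\lambda_k$ is $(\rho_k-1)(a_k-y_k)$ with $\rho_k=\rho(x_k)$. Differentiation therefore gives (3), and $\mathbf H$ is the Hessian of $F$ in the free coordinates.

For (i), let $\mathbf s(t)$ be the optimum and let $t_n\to t_0$. Pass to a subsequence on which $\mathcal F=\{l:p_l(t_n)<P_l\}$ is constant. By continuity, the same equations hold at $t_0$. By the implicit function theorem, the difference quotients converge to a solution $\mathbf y$ of (3). All Dini derivatives of the continuous curve $\mathbf s(t)$ are thus bounded by the supremum, which proves (i).

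For (ii), take $v_{k,l}=f_{k,l}/(\lambda_kx_0)$, $\gamma_k=1$ and $w_k=\lambda_k/|x_0\psi'(x_0)|$. Let $P_k=1$ on $\mathcal S$ and $P_k=2$ on $\mathcal F$. Then $\mathbf s=0$ is optimal by (2). The strict inequalities persist for small $t$, so $\mathbf s'(0)=\mathbf y$. ■

The system indicates where the threshold comes from. For a free user, $y_k$ and $u_k$ are convex combinations of $a_k$ and $b_k$, whatever $\rho_k$ is. A saturated user multiplies by $2-\rho_k$, which amplifies exactly when $\rho_k>3$. This alone gives no uniform bound, because the perturbations might accumulate on cycles that carry nearly all the flow. The next lemma excludes this.

### B. Upper bounds

*Lemma 2:* Let $\bar\rho\ge3$. If $\rho_k\le\bar\rho$ on $\mathcal F$ and $\rho_k\le3$ on $\mathcal S$, then $\|\mathbf y\|\le3(\bar\rho-1)K$.

*Proof:* Suppose not. The numbers $|a_k|,|b_k|,|y_k|$ divide $[0,\|\mathbf y\|]$ into at most $3K$ intervals. So some subinterval $(t-\ell,t+\ell)$ with $2\ell>\bar\rho-1$ contains none of them. Put $\theta=2\ell/(\bar\rho-1)$, so that $1<\theta\le\ell$. Let $\phi(x)=\max\{|x|-t,0\}$ and $\sigma=\phi'$. If $x,x'$ are both at distance at least $\ell$ from $\pm t$, then

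$$\phi(x)-\phi(x')\ge\sigma(x')(x-x')+\ell\,|\sigma(x)-\sigma(x')|.$$

Together with (3a), this gives for each $k$

$$\sum_lf_{k,l}[\phi(y_l)-\phi(a_k)]\ge\sum_lf_{k,l}\big[\ell|\sigma(y_l)-\sigma(a_k)|-\sigma(a_k)c_{k,l}\big].\tag{5}$$

Convexity and (3b) give, for each $l\in\{0,\dots,K\}$,

$$\sum_kf_{k,l}[\phi(u_k)-\phi(b_l)]\ge\sigma(b_l)\sum_kf_{k,l}c_{k,l}.\tag{6}$$

For $l\notin\mathcal F$, this holds because $b_l=0$. By flow conservation, the left-hand sides of all inequalities (5) and (6) add up to $-\sum_k\lambda_kG_k$, where

$$G_k:=\phi(a_k)+\phi(b_k)-\phi(y_k)-\phi(u_k).$$

We claim that

$$G_k\ge\theta\,|\sigma(y_k)-\sigma(b_k)|.\tag{7}$$

On $\mathcal S$, the right-hand side vanishes, and $G_k\ge0$ because $|u_k|\le|a_k|$.

On $\mathcal F$, the points $y_k,u_k$ lie between $a_k$ and $b_k$ and have the same sum. Up to an affine function, which does not contribute to $G_k$, $\phi$ is the sum of the two hinges $\max\{x-\tau,0\}$, $\tau=\pm t$. A hinge contributes zero unless $\tau$ lies between $a_k$ and $b_k$. In that case, it contributes

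$$\min\{|\tau-a_k|,\ |\tau-b_k|,\ |y_k-a_k|,\ |y_k-b_k|\}.$$

If $\tau$ separates $y_k$ from $b_k$, then $|y_k-b_k|\ge2\ell$ and $|y_k-a_k|=|y_k-b_k|/(\rho_k-1)\ge\theta$. So the contribution is at least $\theta$, which proves (7).

Combining (5)–(7) with $|c_{k,l}|\le1$, flow conservation and the triangle inequality, we obtain

$$0\ge(\theta-1)\sum_{k,l}f_{k,l}\big(|\sigma(y_l)-\sigma(a_k)|+|\sigma(y_l)-\sigma(b_l)|\big).$$

Thus $\sigma(y_l)=\sigma(a_k)$ whenever $f_{k,l}>0$. Taking $l=0$ shows that all $\sigma(a_k)$ vanish, and hence so do all $\sigma(y_l)$. This contradicts $\|\mathbf y\|>t$. ■

*Lemma 3:* If $\bar\rho>3$ and all $\rho_k\le\bar\rho$, then $\|\mathbf y\|\le12\bar\rho K^2(\bar\rho-2)^K$.

*Proof:* Let $\mathcal T=\{k\in\mathcal S:\rho_k>2\}$, $n=|\mathcal T|$ and $\tau=\bar\rho-2>1$. We may assume $1\le n<K$, since otherwise Lemma 2 applies or $\mathbf y=0$.

Replace $\rho_k$ by 2 on $\mathcal T$, so that $u_k=0$ there. Let $\mathbf y^0,\mathbf a^0,\mathbf H_0$ belong to this configuration. By Lemma 2 and (3a), $\|\mathbf y^0\|,\|\mathbf a^0\|\le3\bar\rho K$. If we prescribe $\mathbf u_{\mathcal T}=\boldsymbol\omega$ instead, then

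$$\mathbf y_{\mathcal F}=\mathbf y^0_{\mathcal F}+\mathbf T\boldsymbol\omega,\qquad \mathbf T=\mathbf H_0^{-1}\mathbf Q^T\operatorname{diag}(\boldsymbol\lambda_{\mathcal T}),$$

where $\mathbf Q=(f_{k,l}/\lambda_k)_{k\in\mathcal T,\,l\in\mathcal F}$.

We have $\|\mathbf T\|\le1$. Indeed, for $\mathbf c=0$, the unknowns satisfy $\mathbf x=\mathbf B\mathbf x+\mathbf B'\boldsymbol\omega$, where $(\mathbf B\ \mathbf B')$ is nonnegative with row sums at most 1. Unique solvability forces the spectral radius of $\mathbf B$ to be below 1. Finally, $\sum_j\mathbf B^j\mathbf B'\mathbf 1\le\sum_j\mathbf B^j(\mathbf 1-\mathbf B\mathbf 1)=\mathbf 1$.

In the original system, $\boldsymbol\omega=-\tau\mathbf D\mathbf a_{\mathcal T}$ with $\mathbf D=\operatorname{diag}((\rho_k-2)/\tau)$. Hence

$$(\mathbf I+\tau\mathbf R)\mathbf a_{\mathcal T}=\mathbf a^0_{\mathcal T},\qquad \mathbf R=\mathbf Q\mathbf T\mathbf D,\qquad\|\mathbf R\|\le1 .$$

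The matrix $\mathbf R$ is a positive semidefinite matrix times a positive diagonal one. So its eigenvalues $\xi_i$ lie in $[0,1]$.

We now use the classical Bernstein–Walsh argument. Any entry of $(\mathbf I+z\mathbf R)^{-1}\mathbf a^0_{\mathcal T}$ has the form $\Phi(z)=q(z)/\prod_i(1+\xi_iz)$ with $\deg q<n$. On the circle $|z|=r:=n/(n+1)$, the Neumann series gives $|\Phi|\le(n+1)\|\mathbf a^0\|$. The function $q(z)/\prod_i(z/r+\xi_ir)$ has the same modulus on this circle, is analytic outside it, and vanishes at infinity. By the maximum principle,

$$|\Phi(\tau)|\le(n+1)\|\mathbf a^0\|\prod_i\frac{\tau/r+\xi_ir}{1+\xi_i\tau}\le(n+1)\Big(\frac\tau r\Big)^n\|\mathbf a^0\|\le eK\tau^n\|\mathbf a^0\|.$$

Therefore $\|\mathbf y\|\le\|\mathbf y^0\|+\tau\|\mathbf a_{\mathcal T}\|\le3\bar\rho K(1+eK\tau^K)$, which implies the claim. ■

### C. The threshold

For $\alpha\ge2$, define $\mu=(\alpha-2)/\alpha$, $\nu=(\alpha-1)/\alpha$ and

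$$X_0=0,\qquad X_1=1,\qquad X_j=\mu X_{j-1}+\nu X_{j-2}.\tag{8}$$

The sum $\mu+\nu=2-3/\alpha$ exceeds 1 iff $\alpha>3$. In this case, induction gives $X_j\ge\frac13(2-3/\alpha)^{j/2-1}$ for $j\ge1$.

*Proposition 1:* Assume (A.1) and (A.2), and let $\rho^*=\sup_x\rho(x)$.

(a) If $\rho^*\le3$, then $\Lambda_K(\psi)\le6K$.

(b) If $3<\rho^*<\infty$, then $\Lambda_K(\psi)\le12\rho^*K^2(\rho^*-2)^K$.

(c) If $\rho$ takes a value $\alpha>1$, then $\Lambda_K(\psi)\ge\lfloor K/2\rfloor$.

(d) If $\rho$ takes a value $\alpha>3$, then $\Lambda_K(\psi)\ge\frac13(2-3/\alpha)^{K/4-2}$.

*Proof:* Parts (a) and (b) follow from Lemmas 1–3. For the rest, we apply Lemma 1(ii) with all $\rho_k=\alpha$.

(c) Let user 1 be saturated with $\lambda_1=1$, and let all others be free. Each user $k<K$ sends the fraction $1-\epsilon$ of its outflow to $k+1$ and the remainder to 0. User $K$ sends everything to 0. Let $c_k$ be the perturbation on the $k$th edge of the path $1\to\dots\to K\to0$. Choose it as $-1$ on the first $\lfloor K/2\rfloor$ edges and $+1$ on the last $\lfloor K/2\rfloor$ edges. All other perturbations are zero.

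As $\epsilon\to0$, (4) tends to the positive definite form $(\alpha-1)\sum_k(h_{k+1}-h_k)^2$ with $h_1=h_{K+1}=0$. The limiting system is solved by $a_k=b_k=u_k=y_k=-\sum_{i<k}c_i$. Hence $\|\mathbf y\|\to\lfloor K/2\rfloor$.

(d) Take saturated *heads* $h_j$ and free *relays* $r_j$ for $1\le j\le n=\lfloor K/2\rfloor$. If $K$ is odd, add an isolated saturated user. Put $r_0=r_{-1}=0$. Head $h_j$ sends $\epsilon^{2j-1}$ to $r_{j-1}$, $\epsilon^{2j}$ to $r_j$, and a further $\epsilon^{2j}$ to 0. Relay $r_j$ sends the fraction $1-\epsilon$ of its inflow to $r_{j-2}$ and the remainder to 0. Its inflow is then $\epsilon^{2j}(1+O(\epsilon))$, almost all of it from $h_j$.

Let $c_{h_1,r_1}=-1$ and $c_{r_1,0}=1$ be the only perturbations. Divide (3a) and (3b) by the outflows and let $\epsilon\to0$. The limiting system is triangular. It gives $y_{r_1}=1$ and, for $j\ge2$,

$$a_{h_j}=y_{r_{j-1}},\qquad b_{r_j}=(2-\alpha)\,y_{r_{j-1}},\qquad a_{r_j}=y_{r_{j-2}}.$$

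Thus $y_{r_j}=-\mu y_{r_{j-1}}+\nu y_{r_{j-2}}$, that is, $y_{r_j}=(-1)^{j-1}X_j$. So $\Lambda_K\ge X_n$. ■

In particular, for fixed $\bar\alpha$, uniformly in $1<\alpha\le\bar\alpha$ and $K\ge4$,

$$\log\Lambda_K(\psi_\alpha)=\Theta\big(\log K+K\max\{\alpha-3,0\}\big).$$

The instability in (d) affects the SIRs as well, since the derivative of $\log\mathrm{SIR}_{h_n}$ tends to $\pm X_{n-1}$.

The proof of (a) allows a different cost for each user. Moreover, the risk aversion of a sum of costs is a weighted average of their risk aversions. So the bound $6K$ also covers the problem with best-effort traffic [1, Eq. (27)], provided that $\alpha\le3$ and the best-effort cost has $\rho\le3$.

## IV. Dependence on the Fairness Parameter

From now on, $\psi=\psi_\alpha$ with $\alpha\ge2$, as in [1, Eq. (25)]. We say that a network has *range* $R$ if all $w_k,\gamma_k,P_k$ and all nonzero gains lie in $[e^{-R},e^R]$. The two figures of merit of [1], evaluated at $\bar{\mathbf s}(\alpha)$, are

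$$T(\alpha):=\frac1K\sum_k\log(1+\mathrm{SIR}_k),\qquad U(\alpha):=\log\frac{\max_k\mathrm{SIR}_k/\gamma_k}{\min_k\mathrm{SIR}_k/\gamma_k}.$$

### A. Below the threshold

*Proposition 2:* In a network of range $R$, for all $\alpha,\alpha'\in[2,3]$,

$$\|\bar{\mathbf s}(\alpha)-\bar{\mathbf s}(\alpha')\|\le12K(3R+\log K)\,|\alpha-\alpha'|.$$

*Proof:* Let $x_k=\mathrm{SIR}_k/\gamma_k$ at $\bar{\mathbf s}(\alpha')$. Clearly $x_k\le e^{3R}$. At full power, every $\gamma_l/\mathrm{SIR}_l$ is at most $Ke^{4R}$. Comparing objective values gives $1/x_k\le K^2e^{6R}$.

Multiply the $k$th row of gains by $x_k^{(\alpha-\alpha')/(\alpha-1)}$. At the point $\bar{\mathbf s}(\alpha')$, the flows of the new network under $\psi_\alpha$ equal those of the old network under $\psi_{\alpha'}$. By (2), $\bar{\mathbf s}(\alpha')$ is optimal for the new network under $\psi_\alpha$. Now apply Proposition 1(a). ■

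So $T$ and $U$ have total variation $O(K(R+\log K))$ on $[2,3]$. If some $\alpha\in[2,3]$ meets all targets, then a grid of $O(K(R+\log K)/\delta)$ values contains one that meets them up to a factor $e^{-\delta}$.

### B. Networks that evaluate circuits

Fix $3<\alpha_0<\bar\alpha$ and let $2\le\alpha\le\bar\alpha$. A *cascade* has $n$ *cells*, each with a head $h_j$ and a relay $r_j$, and $K-2n\ge1$ further users called *probes*. Put $p_{r_0}=1$.

Let $A_j$, $j\le n+1$, and $B_j$, $j\le n$, be nonzero linear forms in $p_{r_0},\dots,p_{r_{j-1}}$. Their nonzero coefficients lie in $[e^{-E},e^E]$, where $E\ge1$. The users are specified as follows.

| User | Interference | Effective weight | Power limit |
|---|---|---|---|
| $h_j$ | $A_j+\epsilon_jp_{r_j}$ | $W_j$ | $1$ |
| $r_j$ | $B_j$ | $W_j\epsilon_je^{d_j}$ | at least $e^E$ |
| probe | $A_{n+1}$ | $W_{n+1}$ | $1$ |

In addition, every $I_k$ contains the term $\zeta(1+\sum_{l\in\mathcal K\setminus\{k\}}p_l)$. Thus all cross gains are positive, and the gain matrix is irreducible. The effective weights may depend on α. For each α under consideration, we require

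$$|d_j|\le E,\quad 0<\epsilon_j\le e^{-L},\quad W_{j+1}\le e^{-L}\epsilon_jW_j,\quad 0<\zeta\le e^{-L}W_{n+1}/W_1.\tag{9}$$

Let $\mathrm B$ be the box on which $|s_k|\le E$ for relays and $-1\le s_k\le0$ for all other users.

*Lemma 4:* There is $C_0=C_0(\bar\alpha)$ such that the following holds if $L\ge C_0(E+\log K)$. On $\mathrm B$, each $\log I_k$ is within 1 of the logarithm of the corresponding form $A_j$ or $B_j$. At a minimizer $\mathbf s$ of $F$ over $\mathrm B$, heads and probes have power 1, and $s_{r_j}$ is the projection onto $[-E,E]$ of a number within 1 of

$$\hat s_j:=d_j/\alpha-\mu\log A_j+\nu\log B_j.\tag{10}$$

If $|\hat s_j|<E-1$ for all $j$, then $\mathbf s=\bar{\mathbf s}(\alpha)$.

*Proof:* Call a factor *moderate* if its logarithm is $O(E+\log K)$, with a constant depending only on $\bar\alpha$. On $\mathrm B$, all powers and forms are moderate. Hence each $I_k$ equals its form up to a relative error of at most $e^{-L}$ times a moderate factor. Up to moderate factors, $\lambda_k$ is the effective weight of $k$, and $f_{k,l}$ is this weight times $v_{k,l}$.

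Heads and probes cause interference only through $\zeta$. Up to moderate factors, their inflow is at most $\zeta W_1$ and their outflow is at least $W_{n+1}$. For large $C_0$, their partial derivatives are therefore negative on $\mathrm B$, so they have power 1.

The flow into $r_j$ through the gain $\epsilon_j$ is $W_j\epsilon_jI_{h_j}^{\alpha-2}p_{r_j}$. All other inflow comes from later users or through $\zeta$. By (9), it is at most $e^{-L}W_j\epsilon_j$ times a moderate factor. The outflow of $r_j$ is $W_j\epsilon_je^{d_j}(I_{r_j}/p_{r_j})^{\alpha-1}$. For large $C_0$, it follows that

$$\log\frac{\sum_kf_{k,r_j}}{\lambda_{r_j}}=\alpha(s_{r_j}-\hat s_j-e_j),\qquad|e_j|\le1 .$$

The left-hand side has the sign of $\partial F/\partial s_{r_j}$, which gives the projection formula. If all relays are interior, then (2) holds. ■

Choose an odd $m$ such that $g(\alpha):=\mu X_m$ satisfies $g(\alpha_0)>8$. This is possible since $\alpha_0>3$. By (8), $g$ is continuous, nonnegative and nondecreasing on $[2,\bar\alpha]$. Choose $J=[\alpha_0-\eta,\alpha_0+\eta]\subset(3,\bar\alpha)$, $\eta>0$, on which $g\ge8$. Put $\kappa=1/(8g(\bar\alpha))$.

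For a scale $M$, call $s_{r_j}/M$ the *signal* of cell $j$. The first cell is the *source*. It has $A_1=B_1=1$, and its signal is denoted by $t_1$.

All other cells are grouped into *gates* of $m$ cells each. A gate has at most three inputs $\xi_i$, each being $t_1$ or the output of an earlier gate, with offsets $|o_i|\le3$. Its first cell has

$$A=e^{-2M}+\sum\nolimits_ie^{Mo_i}e^{M\xi_i},\qquad B=1,$$

where $e^{M\xi_i}$ is the power of a relay. These coefficients need only be accurate to a factor 2. In the $i$th cell, $2\le i\le m$, the forms $A$ and $B$ are the relay powers of cells $i-1$ and $i-2$ of the gate, with $B=1$ for $i=2$. The output is the signal of the last cell, written $\mathrm{gate}(\xi_1+o_1,\dots)$.

*Lemma 5:* Suppose $|d_1|\le DM$ and $|d_j|\le1$ for $j\ge2$. There are $M_0$ and $C_1\ge4$, depending only on $\bar\alpha,m,D$, with the following property. If $M\ge M_0$, $E=C_1M$ and $L\ge C_0(E+\log K)$, then $\bar{\mathbf s}(\alpha)\in\mathrm B$. At this point, up to errors of at most $\kappa/4$,

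$$t_1=\frac{d_1}{\alpha M},\qquad\mathrm{gate}(\xi_1+o_1,\dots)=-g(\alpha)\max\{-2,\xi_1+o_1,\dots\}.\tag{11}$$

*Proof:* Go through the cells in order, at the minimizer over $\mathrm B$. As long as no projection is active, (10) gives the formula for $t_1$. It also shows that the $i$th cell of a gate has signal

$$(-1)^i\mu X_i\max\{-2,\xi_1+o_1,\dots\}+O(1/M).$$

The error constant depends only on $m$. For $i=m$ and large $M_0$, this is (11).

Because of the entry $-2$, no output exceeds $2g(\bar\alpha)+1$. So every maximum lies in $[-2,\,2g(\bar\alpha)+D+4]$, and all signals are bounded independently of the number of gates. For large $C_1$, induction gives $|\hat s_j|<E-1$ for all $j$. ■

A *folding stage* consists of the two gates

$$t_i^-=\mathrm{gate}(t_i),\qquad t_{i+1}=\mathrm{gate}(t_i-\tfrac12,\ t_i^--\tfrac12).$$

*Lemma 6:* Consider a cascade containing $N$ folding stages. Suppose that the hypotheses of Lemma 5 hold on an interval $J'\subseteq J$, on which $t_1$ takes both values $\pm1$. Then:

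(i) There are $2^N+1$ increasing points of $J'$ at which $t_{N+1}$ is alternately $\ge1$ and $\le-1$, in one of the two orders.

(ii) For any signs $\sigma_1,\dots,\sigma_N$, some $\alpha\in J'$ has $\kappa\le\sigma_it_i\le1$ for all $i\le N$.

*Proof:* If $|t_i|\ge1$, then $\max\{t_i,t_i^-\}\ge1$ by (11). If $|t_i|\le\kappa$, then this maximum is at most $1/4$. Hence

$$|t_i|\ge1\ \Rightarrow\ t_{i+1}\le-1,\qquad|t_i|\le\kappa\ \Rightarrow\ t_{i+1}\ge1 .$$

All signals are continuous in α. Between consecutive alternation points of $t_i$ lies a zero of $t_i$. So each stage doubles the number of alternations, which proves (i).

If $t_i$ takes both values $\pm1$ on an interval, then there is a subinterval on which $\sigma_it_i$ stays in $[\kappa,1]$ and attains both endpoints. There $t_{i+1}$ takes both values $\pm1$. Induction gives (ii). ■

### C. Oscillation of throughput and fairness

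*Proposition 3:* For every $\alpha_0>3$, there is $c>0$ with the following property. Fix $\Delta>0$ and a neighborhood of $\alpha_0$. For all large $K$, there is a network with $\mathbf w=\boldsymbol\gamma=\mathbf 1$, positive cross gains and range $O(K\log K)$, together with at least $2^{cK}$ increasing values of α in the neighborhood, such that:

(a) all targets are met at these values, and

(b) from each value to the next, both $T$ and $U$ alternately rise and fall by at least $\Delta$.

*Proof:* Take $\bar\alpha=\alpha_0+1$, $D=2\bar\alpha$, $M=\max\{M_0,2\Delta+4\}$ and $E=C_1M$. Let $L=C(E+\log K)$ with a large constant $C\ge C_0$. Use the source and $N$ folding stages, with $N$ maximal subject to $n=1+2mN\le K/(16C_1)$. Then $2^N\ge2^{cK}$ with $c$ depending only on $\alpha_0$. All remaining users are probes, with $A_{n+1}=e^{Mt_{N+1}}$.

Put $\epsilon_1=e^{-DML}$ and $\epsilon_j=e^{-L}$ for $j\ge2$. Further, put

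$$\omega_1=1,\qquad\omega_{j+1}=\epsilon_j^4\omega_j,\qquad\zeta=e^{-L}\omega_{n+1}^2 .$$

All weights are 1. For now, choose the targets so that $\gamma_k^{\alpha_0-1}$ equals $\omega_j$ for $h_j$, $\omega_j\epsilon_j$ for $r_j$, and $\omega_{n+1}$ for probes.

Let $J'$ be given by $\alpha-1=(\alpha_0-1)(1+\tau)$ with $|\tau|\le1/L$. For large $K$, it lies in $J$ and in the given neighborhood. On $J'$ we have $W_j=\omega_j^{1+\tau}$ and $d_j=\tau\log\epsilon_j$. So (9) and the hypotheses of Lemma 5 hold. At the endpoints, $d_1=\pm DM$, and hence $t_1$ takes both values $\pm1$. Consider the points provided by Lemma 6(i).

Each probe has $|\log\mathrm{SIR}_k+Mt_{N+1}|\le1$. Its log-SIR therefore alternately rises and falls by at least $2M-2$, and there are at least $K/2$ probes. On $\mathrm B$, the log-SIR of any other user varies by at most $4E$. These users together contribute at most $8nE\le KM/2$. Thus $\sum_k\log\mathrm{SIR}_k$ alternately rises and falls by at least $K(M/2-1)$.

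All SIRs are moderate. The target of $h_1$ exceeds all other targets by a factor of at least $e^{L/(\alpha_0-1)}$. The probes' target is below all others by at least the same factor. For large $C$, the minimum of $\mathrm{SIR}_k/\gamma_k$ is therefore attained by $h_1$, and the maximum by a probe. Since $|\log\mathrm{SIR}_{h_1}|\le1$, the quantity $U$ alternately rises and falls by at least $2M-4\ge\Delta$.

Finally, multiply the $k$th row of gains by $\gamma_k/3$ and reset all targets to 1. This multiplies $F$ by a constant, so the solution and $U$ are unchanged. The new SIRs are $3\,\mathrm{SIR}_k/\gamma_k>1$, which gives (a). Each rate is now within $\log2$ of the log-SIR. So $T$ alternately rises and falls by at least $M/2-2\ge\Delta$. The range is $O(KL)=O(K\log K)$. ■

For networks of the same range, Proposition 2 permits only $O(K^2\log K)$ such oscillations on all of $[2,3]$.

### D. Choosing the parameter

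*Proposition 4:* Fix $\bar\alpha>3$. Given a network with rational data, positive cross gains and feasible targets, it is NP-hard to distinguish between the following cases.

(a) For some $\alpha\in[2,\bar\alpha]$, all targets are met under $\bar{\mathbf s}(\alpha)$.

(b) For every $\alpha\in[2,\bar\alpha]$, some user has $\mathrm{SIR}_k\le e^{-K}\gamma_k$ under $\bar{\mathbf s}(\alpha)$.

*Proof:* We reduce from 3-SAT. Fix $\alpha_0\in(3,\bar\alpha)$ and $J$ as in Section IV-B. For a formula with $N$ variables, use the source and $N$ folding stages. The signal of the $i$th variable is $t_i$, and that of its negation is $t_i^-$.

For each clause, add a gate $\chi_q$, $q\ge1$, whose inputs are the signals of its literals, each with offset $-\kappa/2$. Also add $\chi_0=\mathrm{gate}(t_1+3)$. There is one probe, with

$$A_{n+1}=e^{M(t_1-3)}+\sum\nolimits_{q\ge0}e^{M\chi_q}.$$

*Parameters.* Let $D_0=5\bar\alpha/\eta$, $D=D_0\bar\alpha$, $M=\max\{M_0,3K/\kappa\}$, $E=C_1M$ and $L=C_0(E+\log K)$. The probe has target 1. Cell users have target $\Gamma=e^{-3E}/(6K)$, except that $r_1$ has target $\Gamma e^{-D_0M}$. By Lemma 4, the targets of the cell users are met throughout $\mathrm B$. Put

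$$\epsilon_j=e^{-2L},\qquad w_{h_j}=e^{-4Lj},\qquad w_{r_j}=\epsilon_jw_{h_j},$$

and then multiply $w_{r_1}$ by $e^{D_0M(\alpha_0-1)}$. The probe has weight $w_*=e^{-4L(n+1)}\Gamma^{\bar\alpha}$, and $\zeta=e^{-2L}w_*$.

These choices give $d_1=D_0M(\alpha_0-\alpha)$ and $d_j=0$ for $j\ge2$. They satisfy (9) with slack on all of $[2,\bar\alpha]$. Round all parameters to rationals with relative error at most $1/(10\bar\alpha)$, rounding the relay power limits up. This changes each $d_j$ by at most 1 and preserves the hypotheses of Lemma 5. All logarithms are $O(K^2)$, so the reduction is polynomial.

The targets are feasible. Indeed, they are all met when the relays use power $e^{-E}$ and all other users use power 1.

*Correctness.* By (11), $t_1\ge4$ at and to the left of the left endpoint of $J$. Likewise, $t_1\le-4$ at and to the right of its right endpoint. Put $Y=\max\{t_1-3,\chi_0,\chi_1,\dots\}$. By Lemma 4, the probe satisfies

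$$-MY-\log K-2\le\log\mathrm{SIR}\le-MY+2.\tag{12}$$

Suppose the formula is satisfiable. Apply Lemma 6(ii) to the signs of a satisfying assignment. At the resulting α, every true literal has signal at least $\kappa$. So $\chi_q\le-4\kappa+\kappa/4$ for every clause. Since $|t_1|\le1$, we also have $\chi_0\le-1$ and $t_1-3\le-1$. Thus $Y\le-\kappa$, and (12) gives case (a).

Suppose the formula is unsatisfiable. For $\alpha\in J$, declare the $i$th variable true iff $t_i>0$. Every false literal then has signal at most $\kappa/4$, and some clause has only false literals. Its gate satisfies $\chi_q\ge2\kappa-\kappa/4\ge\kappa$. To the left of $J$, we have $t_1-3\ge1$. To the right of $J$, we have $g\ge8$ and $t_1+3\le-1$, so $\chi_0\ge1$. Thus $Y\ge\kappa$ on all of $[2,\bar\alpha]$, and (12) gives case (b). ■

For each fixed α, problem (1) remains convex. The hardness lies entirely in the choice of this one scalar.

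## V. Conclusions

Convexity of utility-based power control does not guarantee a well-conditioned solution. Under individual power constraints, the worst-case sensitivity to the channel is linear in the number of users exactly when the relative risk aversion never exceeds 3. The cause is a user at its power limit, whose interference price has elasticity $\rho-2$ with respect to the interference it receives.

For soft QoS support, a grid of polynomial size therefore suffices to tune α approximately on $[2,3]$. No such guarantee extends to any larger interval $[2,\bar\alpha]$, where the tradeoff between throughput and fairness can oscillate exponentially often and finding a suitable α is NP-hard. Our examples use general gain matrices with a wide dynamic range. Whether the same effects occur under geometric path loss is left open.
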